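# Removing the Logarithmic Factor from the Stability Bounds of the Augmented Island Resampling Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Augmented Island Resampling Particle Filter (AIRPF) runs $m$ particle filters of size $M$ in parallel. The filters interact in up to $\log_2 m$ stages, until their effective number reaches a threshold. The existing bounds for the mean square filtering error, and for the growth rate of the marginal likelihood variance, exceed the Monte Carlo order $1/(mM)$ by a factor $\log_2 m$. For thresholds below one, we replace this factor at time $n$ by $\log(2+\min\{m,n/M\})$, and we show that for fixed $M$ this is the exact worst-case order. If $M\ge m^{1+\varepsilon}$ and the threshold is not a power of two, we remove the logarithm from the likelihood bound at all times. If the threshold is instead redrawn at each step from a short interval, the logarithm disappears from both bounds for all $m$, $M$ and $n$. The upper bounds require only bounded likelihood ratios and exponential forgetting of the exact filter.

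## 1. Introduction

Particle Markov chain Monte Carlo (PMCMC) [1] performs Bayesian inference for hidden Markov models by putting an unbiased particle estimate of the marginal likelihood into a Metropolis–Hastings ratio. Its efficiency depends on the relative variance of that estimate. For a bootstrap particle filter (BPF) and a mixing model, a sample size proportional to the length of the data record keeps this variance bounded [3].

Long records therefore call for parallel computation, and the main obstacle is the global communication needed for resampling. Island particle filters [11] divide the sample into separate filters, which are resampled as whole units. The Augmented Island Resampling Particle Filter (AIRPF) of Heine, Whiteley and Cemgil [8] does this through pairwise exchanges on a butterfly network. Each stage of the network adds noise. This paper studies how much of that noise is incurred when the number of stages is chosen adaptively.

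### 1.1 Contributions

Heine [7, Theorem 2.2] extended the stability theory of Whiteley, Lee and Heine [12] to AIRPF with $m$ filters of size $M$. The theorem assumes a strongly mixing model and an effective number of filters (ENF) of at least $\tau\in(0,1]$. With $N=mM$, it states that
$$
\mathbb E\Big[\Big(\frac{Z_n^N}{Z_n}\Big)^2\Big]\le\Big(1+\frac{C}{N\tau}\Big)^{n(1+\log_2m)},\qquad
\mathbb E\big[|\pi_n^N(\varphi)-\pi_n(\varphi)|^r\big]^{1/r}\le C(r)\|\varphi\|\sqrt{\frac{\log_2m}{N\tau}}. \tag{1}
$$
The first bound is written in [7] on an augmented time scale with $1+\log_2m$ steps per observation. Theorem 3.2 below shows that it would be false with the exponent $n$. We know of no better bounds for this algorithm.

Our first result, Theorem 2.4, allows the threshold to be drawn at each step uniformly from $[\tau,\bar\tau]$, where $\bar\tau=(1+\Delta)\tau$. The case $\Delta=0$ is the algorithm of [7]. Under a weaker assumption on the model, we replace the logarithmic factor in both parts of (1) by
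$$
\Lambda_n=\log_2(2+B_n),\qquad B_n=\min\Big\{m\tau,\ \frac{n}{M(1-\bar\tau)},\ \frac1{M\Delta^2}\Big\},
$$
where a fraction with zero denominator is read as $+\infty$. For any fixed $\Delta>0$, AIRPF thus has the error orders of a BPF with $N$ particles, uniformly in $m$, $M$ and $n$. The expected number of stages per step is also bounded.

Our second result, Theorem 3.1, concerns the unmodified algorithm. If $M\ge m^{1+\varepsilon}$ and $\tau$ is not a power of two, then $\mathbb E[(Z_n^N/Z_n)^2]\le(1+C/N)^n$ for all $n$. A total sample size of order $n$, rather than $n\log m$, then controls the variance relevant to PMCMC.

Our third result, Theorem 3.2, is a lower bound. For every fixed $M$ and every fixed threshold, both errors can be larger than the Monte Carlo order by a factor $\log(m\wedge n)$. Some hypothesis such as a random threshold or large filters is therefore needed.

We do not use the proof of (1). It obtains the factor $1/M$ at an interaction stage by treating the particles of a filter as separate martingale increments. These particles are copied together, so that step needs a different argument, which Lemma 2.1 supplies.

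Several ideas come from earlier work. The martingale and telescoping decompositions are adapted from [4, 12]. Error bounds for blocks of the population appear in [9], which also proves a central limit theorem with logarithmic scaling for non-adaptive butterfly resampling of individual particles. Optimality of the logarithm for a related non-adaptive scheme was conjectured in [8]. Random thresholds were introduced in [5] for a different purpose, namely to avoid critical threshold values in an asymptotic analysis. Time-uniform Monte Carlo rates for non-adaptive particle-level interactions with a large spectral gap are proved in [10].

### 1.2 Formal problem statement

Consider a hidden Markov model on a measurable space $\mathbb X$, with initial law $\pi_0$ and transition kernels $K_1,K_2,\dots$. The observations are fixed, and $g_n:\mathbb X\to(0,\infty)$ is the bounded likelihood function of the observation at time $n$. Put
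$$
Q_n(x,\mathrm dx')=g_{n-1}(x)K_n(x,\mathrm dx'),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad Q_{n,n}=\mathrm{Id}.
$$
The quantities to be approximated are the marginal likelihood $Z_n=\pi_0Q_{0,n}1$ and the prediction filter $\pi_n=\pi_0Q_{0,n}/Z_n$. Test functions $\varphi$ are bounded and measurable, with supremum norm $\|\varphi\|$ and oscillation $\operatorname{osc}(\varphi)$.

### 1.3 Organisation

Section 2 defines the algorithm and proves the general stability theorem. Section 3 treats fixed thresholds, first for large filters and then for small ones.

## 2. AIRPF with fixed or random thresholds

Let $m=2^S\ge2$. Vectors in $\mathbb R^m$ are multiplied and compared coordinatewise, and we write
$$
\langle v\rangle=\frac1m\sum_{k=1}^mv^k,\qquad |v|=\langle v^2\rangle^{1/2}.
$$
The interaction matrices
$$
A_s=\mathbf I_{2^{S-s}}\otimes\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\mathbf I_{2^{s-1}},\qquad 1\le s\le S,
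$$
are commuting orthogonal projections. Let $P_0=\mathbf I_m$ and $P_s=A_s\cdots A_1$. Then $P_s$ averages over consecutive blocks of $2^s$ coordinates, $P_sP_t=P_{s\vee t}$, and $P_Sv=\langle v\rangle\mathbf 1$. We shall use two elementary facts:
$$
\Big|\prod_{j\in J}A_jv\Big|^2=2^{-\#J}|v|^2\quad\text{if $v$ has a single non-zero coordinate}, \tag{2}
$$
$$
|P_sv|^2\le m2^{-s}\langle v\rangle^2\quad\text{if } v\ge0. \tag{3}
$$
Equality holds in (3) if $v$ is supported in one block.

Fix $\tau\in(0,1]$ and $\Delta\in[0,1]$ with $\bar\tau=(1+\Delta)\tau\le1$. At time $n$, filter $k$ has $M$ particles with empirical measure $\eta_n^k$, and a weight $w_n^k$, normalised so that $\langle w_n\rangle=1$. Write $\eta_n(\varphi)$ for the vector with coordinates $\eta_n^k(\varphi)$, and set
$$
\mu_n(\varphi)=w_n\eta_n(\varphi),\qquad \pi_n^N(\varphi)=\langle\mu_n(\varphi)\rangle .
$$

**Algorithm 1 (AIRPF).** Set $Z_0^N=1$ and $w_0=\mathbf 1$, and draw all particles independently from $\pi_0$. For $n=0,1,\dots$:

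1. *Reweighting.* Set $w_{n,0}=\mu_n(g_n)/\pi_n^N(g_n)$ and $Z_{n+1}^N=Z_n^N\pi_n^N(g_n)$.
2. *Adaptation.* Draw $\tau_n$ uniformly from $[\tau,\bar\tau]$, independently of the past. Set $L_n=\min\{s\ge0:|P_sw_{n,0}|^2\le1/\tau_n\}$.
3. *Internal resampling.* Each filter $k$ draws $M$ independent particles from the law proportional to $g_n\,\mathrm d\eta_n^k$, giving $\eta_{n,0}^k$.
4. *Interaction.* For $s=1,\dots,L_n$, set $w_{n,s}=A_sw_{n,s-1}$. Independently for each $k$, filter $k$ copies the whole sample of filter $\ell$ with probability $A_s^{k\ell}w_{n,s-1}^\ell/w_{n,s}^k$, giving $\eta_{n,s}^k$.
5. *Mutation.* Set $w_{n+1}=w_{n,L_n}$ and move all particles independently by $K_{n+1}$, giving $\eta_{n+1}$.

The ENF of a normalised weight vector $w$ is $|w|^{-2}$. Stages are thus executed until the ENF reaches $\tau_n$, and for $\Delta=0$ we recover Algorithm 1 of [7].

Let $\mathcal F_n$ contain everything generated up to and including step 2 at time $n$, and let $\mathcal F_{-1}$ be trivial. Then $L_n$, $w_{n,s}$, $w_{n+1}$ and $Z^N_{n+1}$ are $\mathcal F_n$-measurable. We set $L_{-1}=0$ and $Z_{-1}^N=1$.

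### 2.1 Lack-of-bias

Multiplying $g_n$ by a constant changes neither the particle system nor the ratios $Z_p^N/Z_p$. We therefore take $\pi_n(g_n)=1$ in all proofs, so that $Z_n=1$ and $\pi_pQ_{p,n}=\pi_n$.

Define the one-step sampling errors
$$
\zeta_{-1}(\varphi)=\mu_0(\varphi)-\pi_0(\varphi)\mathbf 1,\qquad
\zeta_n(\varphi)=\mu_{n+1}(\varphi)-\frac{P_{L_n}\mu_n(Q_{n+1}\varphi)}{\pi_n^N(g_n)} .
$$
With $L=L_n$ and $x_i=w_{n,i}\eta_{n,i}(K_{n+1}\varphi)$, put
$$
d_0=x_0-\frac{\mu_n(Q_{n+1}\varphi)}{\pi_n^N(g_n)},\qquad d_i=x_i-A_ix_{i-1}\quad(1\le i\le L),\qquad d_{L+1}=\mu_{n+1}(\varphi)-x_L.
$$
Then
$$
\zeta_n(\varphi)=\sum_{i=0}^{L+1}A_L\cdots A_{i+1}d_i, \tag{4}
$$
where the product is the identity for $i\ge L$. Given the preceding operations, the coordinates of $d_i$ are independent and centred. Revealing them one at a time expresses $\zeta_n(\varphi)$, given $\mathcal F_n$, as a sum of martingale increments, one for each filter and operation. The same holds for $\zeta_{-1}(\varphi)$, with a single operation.

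For a horizon $n\ge1$, let $h_p=Q_{p,n}1$ and
$$
V_{-1}=\mathbf 1,\qquad V_p=Z_p^N\mu_p(h_p)\quad(0\le p<n),\qquad \Gamma_p=\langle V_p\rangle .
$$
By the definition of $\zeta_p$,
$$
V_{p+1}=P_{L_p}V_p+Z_{p+1}^N\zeta_p(h_{p+1}). \tag{5}
$$
Hence $(\Gamma_p)$ is a martingale from $\Gamma_{-1}=1$ to $\Gamma_{n-1}=Z_n^N$. In particular, $Z_n^N$ is unbiased for every $\Delta$.

### 2.2 Accuracy of the individual filters

**Assumption 1.** There are $\delta,C_F\in[1,\infty)$ and $\rho\in(0,1)$ such that, for all $0\le p\le n$, $x,x'\in\mathbb X$ and $\varphi$,
$$
g_n(x)\le\delta g_n(x'),\qquad \operatorname{osc}\Big(\frac{Q_{p,n}\varphi}{Q_{p,n}1}\Big)\le C_F\rho^{n-p}\|\varphi\| .
$$

In [7], the second condition is replaced by $K_n(x,\cdot)\le\epsilon K_n(x',\cdot)$. This implies ours. Indeed, $Q_{p,n}\varphi/Q_{p,n}1$ results from applying the Markov kernels $K_j(x,\mathrm dx')h_j(x')/K_jh_j(x)$, $p<j\le n$, and each contracts oscillations by the factor $1-\epsilon^{-2}$. Assumption 1 also covers models that mix only over several steps [4, Section 4.3].

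In this section $c$ and $C$ are positive constants depending only on $(\delta,C_F,\rho)$.

The function $Q_{p,n}\varphi/Q_{p,n}1$ has mean $\pi_n(\varphi)$ under the probability measure $Q_{p,n}1\,\mathrm d\pi_p$, so it lies within $C_F\rho^{n-p}\|\varphi\|$ of this mean. Since $Q_{p,n}1=\prod_{j=p}^{n-1}Q_{p,j}g_j/Q_{p,j}1$, and each factor is at least $1/\delta$, we get
$$
c\le Q_{p,n}1\le C,\qquad \|Q_{p,n}(\varphi-\pi_n(\varphi))\|\le C\rho^{n-p}\|\varphi\|. \tag{6}
$$
In particular, $\Gamma_p$, $Z_p^N$ and $Z_{p+1}^N$ are comparable up to constant factors. The algorithm also gives
$$
|w_n|^2\le1/\tau,\qquad w_{n,0}\le\delta w_n,\qquad |w_{n,s}|^2\le\delta^2/\tau. \tag{7}
$$

To treat the filter and the likelihood together, let $\mathbb P_q$ have density $(Z_q^N)^2/\mathbb E[(Z_q^N)^2]$ with respect to $\mathbb P$. Thus $\mathbb P_{-1}=\mathbb P_0=\mathbb P$. Under $\mathbb P_q$, all operations after $\mathcal F_{q-1}$ have their usual conditional laws. Write $\|v\|_{q,r}$ for the $L^r(\mathbb P_q)$ norm of $|v|$. For $p\le q$,
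$$
\frac{\mathrm d\mathbb P_q}{\mathrm d\mathbb P_p}\le\delta^{4(q-p)},\qquad\text{and hence}\qquad \|v\|_{q,r}\le\delta^4\|v\|_{p,r+q-p}. \tag{8}
$$

A union bound over the filters, of the kind used in [6], would put a factor $\sqrt{\log m}$ into the next estimate. We avoid it by using the nesting of the projections $P_s$.

**Lemma 2.1.** *Under Assumption 1, let $\|\varphi\|\le1$ and $e_s=\eta_{n,s}(K_{n+1}\varphi)-\pi_{n+1}(\varphi)\mathbf 1$. For $q\le n$ and $r\ge2$,*
$$
\Big\|\max_{0\le s\le L_n}|w_{n,s}e_s|\Big\|_{q,r}\le C\sqrt{\frac r{M\tau}} .
$$

*Proof.* Put $f_p=Q_{p,n+1}(\varphi-\pi_{n+1}(\varphi))$ and $h_p=Q_{p,n+1}1$. There are two particle sampling operations at each time $p\le n$. To the one producing $\eta_p$ we attach $(f,h)=(f_p,h_p)$, and to the one producing $\eta_{p,0}$ we attach $(f,h)=(K_{p+1}f_{p+1},K_{p+1}h_{p+1})$.

In a given filter, such an operation produces the empirical measure $\nu$ of $M$ conditionally independent particles. Let $\bar\nu$ be its conditional mean, and define the local error
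$$
\frac{\nu(f)}{\nu(h)}-\frac{\bar\nu(f)}{\bar\nu(h)}=\frac1{\nu(h)}(\nu-\bar\nu)\Big(f-\frac{\bar\nu(f)}{\bar\nu(h)}h\Big).
$$
Along the ancestral line of filter $k$, these errors telescope to $e_s^k$. By (6) and Hoeffding's inequality, a local error at time $p$ has modulus at most $C\rho^{n-p}M^{-1/2}\xi$, where $\xi\ge0$ and the conditional mean of $\exp(\xi^2)$ is at most 2.

Fix one operation at time $p$. Regard its variables $\xi^1,\dots,\xi^m$ as marks which are subsequently copied with the filters, and put $y=\exp(\xi^2)$. Let $u$ be the weight vector at this operation, which is known before the marks are drawn. Define $b_\ell=\max_{j\ge\ell}P_ju$ coordinatewise. The sequence $(P_ju)_j$ is a reversed martingale on $\{1,\dots,m\}$, so Doob's inequality gives $|b_0|\le2|u|$.

At any later moment, let $w$ and $y$ be the current weights and marks. Let $t$ be the number of reweightings, and $\ell$ the highest stage executed, since the fixed operation, with $\ell=0$ if there has been none. Stages are always run in the order $1,2,\dots$, so induction and (7) give
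$$
w\le\delta^tP_\ell u\le\delta^tb_\ell .
$$
Moreover, $\delta^{-t}\langle b_\ell wy\rangle$ is a supermartingale. A reweighting cannot increase it. At stage $s$, the conditional mean of the new vector $wy$ is $A_s(wy)$, while $A_sb_{\ell\vee s}=b_{\ell\vee s}\le b_\ell$. The initial mean is at most $2\langle b_0u\rangle\le4\delta^2/\tau$.

Let $Y$ be the maximum of $\tau\delta^{-2}\langle w^2y\rangle$ over the stages $0,\dots,L_n$ at time $n$. Apply the maximal inequality under $\mathbb P_{p\wedge q}$, and then (8). Since $t\le n-p+1$, we obtain
$$
\mathbb P_q(Y>x)\le4\delta^{6(n-p+1)}/x .
$$
The inequality $\xi^2\le z+e^{-z}y$, with $z=\log_+Y$, shows that $|w\xi|^2\le\delta^2\tau^{-1}(1+\log_+Y)$ at each of these stages. The maximum of $|w\xi|$ over them therefore has $L^r(\mathbb P_q)$ norm at most $C\sqrt{(r+n-p)/\tau}$. Multiply by $C\rho^{n-p}M^{-1/2}$ and sum over the operations. ∎

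**Proposition 2.2.** *Under Assumption 1, for $-1\le q\le n$, $0\le s\le S$ and $r\ge2$,*
$$
\|P_s\zeta_n(\varphi)\|_{q,r}\le Cr^{3/2}\|\varphi\|\sqrt{\frac{\|1+s\wedge L_n\|_{q,r}}{2^sM\tau}} .
$$

*Proof.* Take $\|\varphi\|\le1$ and $L=L_n$. By (2) and (4), the quadratic variation of $P_s\zeta_n(\varphi)$ is $\sum_i2^{-j(s,i)}|d_i|^2$, where
$$
j(s,i)=\#\big(\{1,\dots,s\}\cup\{i+1,\dots,L\}\big).
$$
We always have $j(s,i)\ge s$, and $j(s,i)=s+L-i$ for $s<i\le L$. The quadratic variation is thus at most
$$
(4+s\wedge L)\,2^{-s}\max_i|d_i|^2. \tag{9}
$$

For $1\le i\le L$ we have $d_i=w_{n,i}e_i-A_i(w_{n,i-1}e_{i-1})$, so Lemma 2.1 applies. Each coordinate of $d_0$, $d_{L+1}$ or $\zeta_{-1}(\varphi)$ is a known weight times an average of $M$ conditionally independent, centred, bounded variables. Hoeffding's and Minkowski's inequalities and (7) handle these terms. Altogether,
$$
\big\|\max_i|d_i|\big\|_{q,2r}\le C\sqrt{r/(M\tau)} .
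$$
For $r\ge2$, the $L^r$ norm of a Hilbert space valued martingale is at most $r-1$ times that of the square root of its quadratic variation [2]. This and the Cauchy–Schwarz inequality prove the claim. ∎

### 2.3 Consistency and stability

Let
$$
s_*=\min\{s\ge0:2^s\ge m\bar\tau\},\qquad \theta_s^2=\frac{s+1}{2^sM}.
$$
By (3), $L_n\le s_*$. If $s_*\ge1$ then $2^{s_*}<4m\tau$, and since $\theta_s$ is non-increasing,
$$
\frac{1+L_n}{N\tau}\le4\theta_s^2\qquad\text{for }0\le s<s_*. \tag{10}
$$

**Proposition 2.3.** *Under Assumption 1, for $n\ge0$ and $r\ge2$,*
$$
\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_{0,r}\le Cr^{3/2}\|\varphi\|\max_{-1\le p<n}\sqrt{\frac{\|1+L_p\|_{0,r}}{N\tau}} . \tag{11}
$$
*Moreover, if $q\le n$, $s<s_*$ and $h=Q_{n,n'}1$ for some $n'>n$, then*
$$
\Big\|P_s\Big(\frac{\mu_n(h)}{\pi_n^N(h)}-w_n\Big)\Big\|_{q,r}\le\frac{Cr^{3/2}\theta_s}{\sqrt\tau}. \tag{12}
$$

*Proof.* Let $\pi_n(f)=0$ and $\|f\|\le1$. Put $f_p=Q_{p,n}f$ and $h_p=Q_{p,n}1$, and define
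$$
R_p=\frac{\mu_p(f_p)}{\pi_p^N(h_p)},\qquad \kappa_p=\frac{\pi_p^N(h_p)}{\pi_p^N(g_p)}\ge c,\qquad R_{-1}=0,\qquad\kappa_{-1}=1.
$$
We have $\mu_{p+1}(f_{p+1})=\kappa_pP_{L_p}R_p+\zeta_p(f_{p+1})$ and $\pi_{p+1}^N(h_{p+1})=\kappa_p+\langle\zeta_p(h_{p+1})\rangle$. Therefore
$$
R_{p+1}=P_{L_p}R_p+\kappa_p^{-1}\big(\zeta_p(f_{p+1})-\langle\zeta_p(h_{p+1})\rangle R_{p+1}\big).
$$
By (6), $\pm R_{p+1}\le C\rho^{n-p}w_{p+1}$. Since $R_n=\mu_n(f)$, it follows that for every $s$,
$$
|P_s\mu_n(f)|\le C\sum_{p=-1}^{n-1}\Big(|P_s\zeta_p(f_{p+1})|+\rho^{n-p}|P_sw_{p+1}|\,|P_S\zeta_p(h_{p+1})|\Big).
$$
For $s=S$ we have $|P_Sw_{p+1}|=1$, so (6) and Proposition 2.2 give (11).

Under $\mathbb P_q$, we first apply (8) to the terms with $p<q$. This replaces $r^{3/2}$ by at most $C(r+n-p)^{3/2}$, which is summable against $\rho^{n-p}$. Using (7) and (10), we obtain for $s<s_*$
$$
\|P_s\mu_n(f)\|_{q,r}\le Cr^{3/2}\theta_s/\sqrt\tau,\qquad \|\pi_n^N(f)\|_{q,r}\le Cr^{3/2}\theta_s .
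$$
Now (12) follows from $\pi_n(h)=1$ and the identity
$$
\frac{\mu_n(h)}{\pi_n^N(h)}-w_n=\frac{\mu_n(h-1)-\pi_n^N(h-1)w_n}{\pi_n^N(h)}. \qquad ∎
$$

Unlike the corresponding estimate in [7], the bound (11) counts only the stages that are actually executed. With $h=g_n$, the bound (12) says that the weights of large blocks change slowly. We use this to bound the number of stages.

**Theorem 2.4.** *Under Assumption 1, there is a constant $C$, depending only on $(\delta,C_F,\rho)$, such that for all $m$, $M$, $\tau$, $\Delta$, $n\ge0$, $r\ge1$ and $\varphi$,*
$$
\mathbb E\Big[\Big(\frac{Z_n^N}{Z_n}\Big)^2\Big]\le\Big(1+\frac{C\Lambda_n}{N\tau}\Big)^n,\qquad
\mathbb E\big[|\pi_n^N(\varphi)-\pi_n(\varphi)|^r\big]^{1/r}\le Cr^2\|\varphi\|\sqrt{\frac{\Lambda_n}{N\tau}},
$$
*and $\mathbb E[L_n]\le C\min\{\Lambda_{n+1},B_{n+1}^{1/4}\}$. Here $\Lambda_n$ and $B_n$ are as in Section 1.1.*

*Proof.* By Proposition 2.5 below, for $q\in\{0,p\}$ and $x\ge0$,
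$$
\mathbb P_q(L_p>2\Lambda_{p+1}+x)\le C2^{-x/8}.
$$
Hence $\|1+L_p\|_{q,r}\le Cr\Lambda_{p+1}$. The filter bound follows from (11), the case $r<2$ being implied by $r=2$. Summing the bound of Proposition 2.5 over $s$ gives the remaining estimate for $\mathbb E[L_n]$.

By (5) and Proposition 2.2 with $s=S$,
$$
\mathbb E[\Gamma_{p+1}^2]-\mathbb E[\Gamma_p^2]\le C\,\frac{\|1+L_p\|_{p,2}}{N\tau}\,\mathbb E[\Gamma_p^2]. \tag{13}
$$
Iterating over $p=-1,\dots,n-2$ proves the likelihood bound. ∎

Since $1\le\Lambda_n\le1+\log_2m$, Theorem 2.4 contains (1).

**Proposition 2.5.** *Under Assumption 1, for $n,s\ge0$ and $q\in\{0,n\}$,*
$$
\mathbb P_q(L_n>s)\le C\big((s+1)2^{-s}B_{n+1}\big)^{1/4}.
$$

*Proof.* Let $E=\{L_n>s\}$. We prove the bound separately for each of the three terms in the minimum defining $B_{n+1}$. The event is empty unless $s<s_*$, which we now assume. Then $2^s<2m\tau$, so the bound with $m\tau$ is trivial.

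Use $V_p$ and $\Gamma_p$ with horizon $n+1$. By (10) and (13), neither of which depends on the present proposition,
$$
\mathbb E[(\Gamma_n-\Gamma_p)^2]\le C(n-p)\theta_s^2\,\mathbb E[\Gamma_n^2],\qquad -1\le p\le n. \tag{14}
$$

*The term involving $n$.* Let $\Pi=P_s-P_S$. By (5) and Proposition 2.2,
$$
\mathbb E|\Pi V_{p+1}|^2\le\mathbb E|\Pi V_p|^2+C\theta_s^2\tau^{-1}\mathbb E[\Gamma_p^2].
$$
We have $\Pi V_{-1}=0$ and $V_n=\Gamma_nw_{n,0}$. On $E$, $|\Pi w_{n,0}|^2=|P_sw_{n,0}|^2-1>(1-\bar\tau)/(2\tau)$. Thus
$$
\mathbb E[\Gamma_n^2\mathbf 1_E]\le C\,\frac{(n+1)\theta_s^2}{1-\bar\tau}\,\mathbb E[\Gamma_n^2],
$$
which gives $\mathbb P_n(E)\le C(n+1)\theta_s^2/(1-\bar\tau)$.

For $q=0$ we may assume $(n+1)\theta_s^2\le1$. Then $\mathbb E[\Gamma_n^2]\le C$ by (10) and (13), and the same bound follows from (14) and $\mathbf 1_E\le2\Gamma_n^2\mathbf 1_E+2(\Gamma_n-1)^2$. In both cases we finish with $\min\{1,x\}\le x^{1/4}$.

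*The term involving $\Delta$.* We must show $\mathbb P_q(E)\le C\sqrt{\theta_s/\Delta}$, so we may assume $\theta_s\le\Delta$. Put
$$
T=\big\lceil\sqrt{\Delta/\theta_s}\,\big\rceil,\qquad a_j=\sqrt{\tau/\tau_j},\qquad u_i=\sqrt\tau\,|P_s(w_{i,0}-w_i)|.
$$
For negative indices, introduce independent fictitious thresholds and set $u_i=0$. Interaction cannot increase $|P_sw|$, and after the interaction at time $j$ we have $\sqrt\tau|P_sw_{j+1}|\le a_j$. For $j<0$ we use $\sqrt\tau|P_sw_0|\le a_j$ instead. Hence on $E$,
$$
a_n<\sqrt\tau\,|P_sw_{n,0}|\le\min_{n-T\le j<n}a_j+\sum_{i=n-T+1}^nu_i .
$$

Let $p\in\{0,(n-T)_+\}$. Under $\mathbb P_p$, the variables $a_{n-T},\dots,a_n$ are independent and identically distributed, with density at most $6/\Delta$. Also, $a_n$ is independent of the minimum and the sum on the right. The probability that $a_n$ is the smallest of these variables is $1/(T+1)$. By (12),
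$$
\mathbb P_p(E)\le\frac1{T+1}+\frac{CT\theta_s}{\Delta}\le C\sqrt{\theta_s/\Delta}.
$$
This settles $q=0$. For $q=n$, take $p=(n-T)_+$. The inequality $\Gamma_n^2\le2\Gamma_p^2+2(\Gamma_n-\Gamma_p)^2$ and (14) give
$$
\mathbb P_n(E)\le C\,\mathbb P_p(E)+CT\theta_s^2\le C\sqrt{\theta_s/\Delta}. \qquad ∎
$$

## 3. Large vs. small filters at a fixed threshold

From now on $\Delta=0$. Define the quadratic forms
$$
D_s(v)=|(P_{s-1}-P_s)v|^2,\qquad H_s(v)=\langle v\rangle^2/\tau-|P_sv|^2 .
$$
Then $|P_sv|^2=\langle v\rangle^2+\sum_{t>s}D_t(v)$, and $L_n>s$ exactly when $H_s(w_{n,0})<0$.

Stage $s$ erases $D_s$, and the algorithm stops as early as it can. The terms $D_s$ with large $s$ can therefore accumulate until the ENF is very close to $\tau$. The cost of the interactions depends on whether the fluctuation in one step exceeds the remaining gap.

### 3.1 Large filters

**Theorem 3.1.** *Let Assumption 1 hold, let $\varepsilon>0$, and suppose that $\tau\in(0,1)$ is not an integer power of two. There is a constant $C$, depending only on $(\delta,C_F,\rho,\tau,\varepsilon)$, such that whenever $M\ge m^{1+\varepsilon}$,*
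$$
\mathbb E\big[(Z_n^N/Z_n)^2\big]\le(1+C/N)^n\qquad\text{for all }n .
$$

*Proof.* We add to $\Gamma_p^2$ a non-negative potential whose decrease pays for the interaction noise. Constants may now depend on $\tau$ and $\varepsilon$. Theorem 2.4 covers bounded $m$, so we may take $m$ and $M$ large. Put
$$
\gamma=\frac{\varepsilon}{4(1+\varepsilon)},\qquad\lambda=M^{-\gamma},\qquad\varrho_s=\frac{2^s}{m\tau}.
$$
Then $m/M\le\lambda^4$, and any fixed positive power of $\lambda$ times any fixed power of $S$ is as small as we wish. The hypothesis on $\tau$ gives $\varrho_{s_*-1}<1<\varrho_{s_*}$, and these two numbers depend only on $\tau$. We use $V_p$ and $\Gamma_p$ with horizon $n$.

*Step 1: the adaptation rule in terms of $V_p$.* Let $\Omega_p\in\mathcal F_p$ be the event that
$$
|P_s(V_p/\Gamma_p-w)|\le\tfrac14\lambda(2^sm)^{-1/2}\qquad\text{for all }0\le s\le S\text{ and }w\in\{w_p,w_{p,0}\}.
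$$
By (12), each left-hand side has $L^r(\mathbb P_p)$ norm at most $Cr^{3/2}\sqrt S\lambda^2(2^sm)^{-1/2}$. For $s\ge s_*$, use the bound at $s_*-1$ and $2^{S-s_*}\le1/\tau$. Markov's inequality with a large fixed $r$ gives
$$
\mathbb P_p(\Omega_p^c)\le M^{-6}. \tag{15}
$$
Let $\Omega_{-1}$ be the whole space. Define
$$
\Sigma(v)=\lambda\sum_{s=1}^S\Big(2^{-s}D_s(v)+\frac{\langle v\rangle^2}m\Big),\qquad G_s(v)=H_s(v)+2\Sigma(P_sv).
$$
Note that $D_s/2\le G_s-G_{s-1}\le D_s$.

On $\Omega_p$, with $x=V_p/\Gamma_p$ and either choice of $w$,
$$
|D_s(x)-D_s(w)|\le\lambda\sqrt{2^{-s}D_s(x)/m}+\frac{\lambda^2}{4m}\le\lambda\Big(2^{-s}D_s(x)+\frac1m\Big).
$$
Thus $|H_s(x)-H_s(w)|\le\Sigma(P_sx)$. In what follows, forms written without an argument in an estimate at time $p$ are evaluated at $V_p$. Since $H_0(w_p)\ge0$, on $\Omega_p$ we have
$$
G_0\ge\lambda\Gamma_p^2/m. \tag{16}
$$
This also holds for $p=-1$.

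If $L=L_p\ge1$, then $H_{L-1}(w_{p,0})<0$, so $G_{L-1}\le3\Sigma(P_{L-1}V_p)$. By (3), $G_{s_*}\ge(1-1/\varrho_{s_*})\Gamma_p^2/\tau\ge c\Gamma_p^2$. Also $D_t\le2G_t$ for $t\le s_*$, and $D_t\le C\Gamma_p^2$ for $t>s_*$. Hence
$$
\Sigma(P_{L-1}V_p)\le C\lambda S\max_{L\le t\le s_*}2^{-t}G_t .
$$
On $\Omega_p\cap\{L\ge1\}$ we conclude that
$$
G_{L-1}\le\sqrt\lambda\,2^{-t}G_t\quad\text{for some }t\in\{L,\dots,s_*\}. \tag{17}
$$

*Step 2: the potential.* Let $\beta\in(0,1/2)$, to be fixed shortly, and let $\alpha=1-\beta$. Put $u_s=(1-\beta^2)(1-\varrho_s)$ for $1\le s<s_*$, and $u_{s_*}=1$. Define $a_0=b_0=1$ and
$$
a_s=\frac{(1+\beta^2)b_{s-1}}{(1+u_s)^\alpha-1},\qquad b_s=b_{s-1}+a_s .
$$
Then $b_{s-1}\le u_sa_s$. Consequently $a_s\ge b_s/2$, and $2^{-s}b_s$ is non-decreasing.

For $s<s_*$, Taylor expansion gives $\log_2(b_s/b_{s-1})=1+\beta+O(\beta^2+\varrho_s)$, with an implied constant depending only on $\tau$. The last ratio $b_{s_*}/b_{s_*-1}$ is bounded, and $\sum_{s<s_*}\varrho_s\le2$. Thus $b_t\le C2^{t(1+\beta)}m^{C'\beta^2}$, with $C'=C'(\tau)$. Fix $\beta$ so that $C'\beta\le\gamma/8$. Then
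$$
b_t\le C\,2^{t(1+\beta)}\lambda^{-\beta/8}. \tag{18}
$$

Let $E_0=G_0$ and $E_s=G_s+u_s(G_s-G_{s-1})$. On the set $\{v:G_0(v)>0\}$, define
$$
U_t=\sum_{s=0}^ta_s\big(E_s^\alpha G_t^\beta-G_t\big),\qquad U=\frac{\lambda^{\beta/4}}m\sum_{t=1}^{s_*}2^{-t\beta}U_t .
$$
For $1\le s\le t$ and $x=1-G_{s-1}(v)/G_s(v)\in[0,1]$, direct substitution gives
$$
U_t(P_{s-1}v)-U_t(P_sv)=G_s(v)^\alpha G_t(v)^\beta\,\big[b_{s-1}(1-x)^\alpha+a_s(1+u_sx)^\alpha-b_s\big].
$$
The bracket is concave in $x$, vanishes at $0$, and equals $\beta^2b_{s-1}$ at $1$. Therefore
$$
U_t(P_{s-1}v)-U_t(P_sv)\ge\beta^2x\,G_s(v)^\alpha G_t(v)^\beta\ge0. \tag{19}
$$
Since $U_t(P_sv)=0$ for $s\ge t$, each $U_t$ is non-negative, and $U_t(P_sv)$ is non-increasing in $s$.

*Step 3: linearisation.* Work on $\Omega_p$, with $L=L_p$ and $\bar V=P_LV_p$. For fixed $t$ and $s\le t$, put $y_s=E_s(\bar V)/G_t(\bar V)$. By (16), $c\lambda/m\le y_s\le2$. Define the $\mathcal F_p$-measurable quadratic forms
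$$
T_t(v)=\sum_{s=0}^ta_s\big(\alpha y_s^{-\beta}E_s(v)+(\beta y_s^\alpha-1)G_t(v)\big),\qquad T=\frac{\lambda^{\beta/4}}m\sum_{t=1}^{s_*}2^{-t\beta}T_t .
$$
The weighted arithmetic-geometric mean inequality gives $U(v)\le T(v)$ whenever $G_0(v)>0$, with equality at $\bar V$. By (18), both $|T(v)|$ and $U(v)$ are at most $CM^4|v|^2$. Also $|V_{p+1}|\le C\Gamma_p$.

Let $\Phi_p=\Gamma_p^2+U(V_p)\mathbf 1_{\Omega_p}$. The preceding bounds give
$$
\Phi_{p+1}\le\mathbf 1_{\Omega_p}\big(\Gamma_{p+1}^2+T(V_{p+1})\big)+CM^4\Gamma_p^2\big(\mathbf 1_{\Omega_p^c}+\mathbf 1_{\Omega_{p+1}^c}\big).
$$
Write $\zeta=V_{p+1}-\bar V$ and $\sigma^2=\mathbb E[\langle\zeta\rangle^2\mid\mathcal F_p]$. By (5), (15) and $N\le M^2$,
$$
\mathbb E[\Phi_{p+1}]\le\mathbb E[\Phi_p]+\mathbb E[\mathbf 1_{\Omega_p}I]+\frac CN\mathbb E[\Gamma_p^2], \tag{20}
$$
where $I=\sigma^2+\mathbb E[T(\zeta)\mid\mathcal F_p]-\big(U(V_p)-U(\bar V)\big)$.

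*Step 4: the effect of the noise.* By (4), $\zeta$ is a linear combination of the vectors $v=\sqrt m\,A_L\cdots A_{i+1}\mathbf e_k$, where $\mathbf e_k$ is a coordinate vector. The coefficients are conditionally orthogonal. As $\langle v\rangle^2=1/m$, their conditional variances sum to $m\sigma^2$. We claim that each such $v$ satisfies
$$
T_t(v)\le CS2^{-t}b_t-c\,(G_t/G_L)^\beta\,\mathbf 1\{t>L\}. \tag{21}
$$

By (2), $G_s(v)=1/(m\tau)-2^{-j(s,i)}+O(\lambda2^{-s})$. Also $D_s(v)=0$ for $i<s\le L$, and $D_s(v)=2^{-j(s,i)}$ otherwise. In particular, $|G_s(v)|+|E_s(v)|\le C2^{-s}$ for $s\le s_*$. If $t\le L$, then every $y_s$ equals 1, and (21) follows.

Suppose $t>L$. The terms containing $G_t(v)$, and the term $s=t$, for which $y_t\ge1$, contribute at most $C2^{-t}b_t$. If $s<t$, and either $s>L$ or $i\ge L$, then $j(s,i)=s$ and
$$
E_s(v)\le2^{-s}\big(-\beta^2(1-\varrho_s)+C\lambda\big)\le-c2^{-s}.
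$$
The terms with $L<s<t$ may therefore be dropped. For all $s\le L$ we have $y_s=G_L/G_t$, so it remains to show that $\sum_{s\le L}a_sE_s(v)\le-c$.

For $i\ge L$ this follows from the last display. For $i<L$ we have
$$
E_s(v)\le2^{-L}+C\lambda2^{-s}\quad(s<L),\qquad E_L(v)\le-2^{-L}(1-\varrho_L-C\lambda).
$$
Using $b_{L-1}\le u_La_L$, we obtain
$$
\sum_{s\le L}a_sE_s(v)\le2^{-L}a_L\big(-\beta^2(1-\varrho_L)+C\lambda S\big)\le-c .
$$
This proves (21).

By (18), the first terms on the right of (21) contribute at most $CS^2\lambda^{\beta/8}\sigma^2\le\sigma^2$ to $\mathbb E[T(\zeta)\mid\mathcal F_p]$. Hence
$$
I\le\sigma^2\Big(2-c\lambda^{\beta/4}\sum_{L<t\le s_*}\big(2^{-t}G_t/G_L\big)^\beta\Big)-\big(U(V_p)-U(\bar V)\big). \tag{22}
$$

*Step 5: conclusion.* If $L=0$, there is no interaction noise, and $I\le2\sigma^2\le C\Gamma_p^2/N$. Otherwise, take $t$ from (17) and distinguish two cases.

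If $G_L\le2G_{L-1}$, then $G_L\le2\sqrt\lambda\,2^{-t}G_t$, which forces $t>L$. The coefficient of $\sigma^2$ in (22) is at most $2-c\lambda^{-\beta/4}<0$, so $I\le0$.

If $G_L>2G_{L-1}$, then (19), (17) and (16) give
$$
U(V_p)-U(\bar V)\ge\frac{\beta^2\lambda^{\beta/4}}{2m}G_L^\alpha(2^{-t}G_t)^\beta\ge\frac{G_{L-1}}m\ge\frac{\lambda\Gamma_p^2}{m^2}\ge\frac{\Gamma_p^2}{\lambda^3N}.
$$
Since $2x-y\le x^2/y$ for $y>0$, we get $I\le\lambda^3N\sigma^4/\Gamma_p^2$. Proposition 2.2 with $r=4$ gives $\mathbb E[\sigma^4/\Gamma_p^2]\le C(S/N)^2\mathbb E[\Gamma_p^2]$.

As $\lambda^3S^2\le1$, the cases together yield $\mathbb E[\mathbf 1_{\Omega_p}I]\le C\,\mathbb E[\Gamma_p^2]/N$. By (20), $\mathbb E[\Phi_{p+1}]\le(1+C/N)\mathbb E[\Phi_p]$. Finally, $\Phi_{-1}=1$ and $\Phi_{n-1}\ge(Z_n^N)^2$. ∎

### 3.2 Small filters

Let $\mathbb X=\{-1,1\}^2$, with coordinate functions $u$ and $b$. Let $\pi_0$ be uniform and $g_n=1+b/2$. In a transition, the new $u$ is an independent uniform sign. With probability $1/2$ the new $b$ copies the old $u$, and otherwise it is an independent uniform sign.

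This model satisfies the assumptions of [7] with $\delta=\epsilon=3$. Every $\pi_n$ is uniform, and $Z_n=1$. Constants in this subsection are absolute.

**Theorem 3.2.** *There are $c,C>0$ such that, for this model, every fixed $\tau\in(0,1]$ and all $m,M,n$ with $m\wedge n\ge(2M/\tau)^C$,*
$$
\mathbb E\Big[\Big(\frac{Z_n^N}{Z_n}\Big)^2\Big]\ge\exp\Big(\frac{cn\log(m\wedge n)}N\Big),\qquad
\frac1n\sum_{p=1}^n\mathbb E\big[(\pi_p^N(b)-\pi_p(b))^2\big]\ge\frac{c\log(m\wedge n)}N .
$$

Let $\mathcal G_p$ contain the same information as $\mathcal F_p$, except for the $u$-coordinates at time $p$. The unnormalised weight vector $W_{p+1}=Z_{p+1}^Nw_{p+1}$ is $\mathcal G_p$-measurable, and
$$
W_{p+2}=P_{L_{p+1}}(W_{p+1}+\chi_p),\qquad \chi_p=\tfrac12W_{p+1}\eta_{p+1}(b).
$$
Put $\nu_p=m\,\mathbb E[\langle\chi_p\rangle^2\mid\mathcal G_p]$. The last part of the next lemma is a collision calculation in the manner of [3, 7].

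**Lemma 3.3.** *Condition on $\mathcal G_p$, and write $\chi=\chi_p$ and $Z=Z_{p+1}^N$. Then $\chi$ has a symmetric law, and:*

1. *$\mathbb E|P_s\chi|^2=2^{-s}\nu_p$ for $s\ge L_p$;*
2. *$\mathbb E\langle z\chi\rangle^2\le\max_k(z^k)^2\,\nu_p/m$ for $z\in\mathbb R^m$;*
3. *$\mathbb E|P_s\chi|^4\le CZ^4(s+1)^24^{-s}/\tau^2$ for all $s$;*
4. *$\mathbb P\big(|P_s\chi|^2\ge2^{-s}Z^2/(8M)\big)\ge1/12$ for all $s$;*
5. *$\nu_p\ge(2+L_p)Z^2/(32M)$.*

*Proof.* Resampling at time $p$ does not involve the $u$-coordinates, which are independent uniform signs. Group the particles at time $p+1$ that copy $u$ from the same time-$p$ ancestor, and leave all other particles as singletons. Given this partition,
$$
\chi=\sum_j\xi_jv_j,
$$
where the $\xi_j$ are independent uniform signs, and $v_j$ is the sum of the vectors $W_{p+1}^k\mathbf e_k/(2M)$ over the particles in class $j$. Each $v_j$ is non-negative and supported in one block of size $2^{L_p}$. This proves symmetry and part 2, and part 1 follows from the equality case of (3).

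Given the partition, non-negativity and (2) give
$$
\mathbb E|P_s\chi|^2=\sum_j|P_sv_j|^2\ge\frac{2^{-s}|W_{p+1}|^2}{4M}\ge\frac{2^{-s}Z^2}{4M}.
$$
For a sum of vectors with independent signs, the fourth moment of the norm is at most three times its squared second moment. Part 4 follows from the Paley–Zygmund inequality.

For part 3, write
$$
\frac{2\chi}Z=\zeta_p(b)+\frac{P_{L_p}\mu_p(g_pu)}{2\pi_p^N(g_p)} .
$$
Apply (9) and [2] to the first term, using the deterministic bound $|d_i|\le C/\sqrt\tau$. After applying $P_s$, the second term is a sum with independent signs whose second moment is at most $C2^{-s}/\tau$, by (2).

For part 5, let $J_s$ be $m^{-1}$ times the sum of $w_{p,s}^kw_{p,s}^\ell$ over the ordered pairs $(k,\ell)$ which, after stage $s$, descend from the same stage-0 filter. Two copies of a filter have the same particle ancestors, position by position. Each of these $M$ pairs lies in one class with probability at least $1/4$. Therefore $\nu_p\ge Z^2\,\mathbb E[J_{L_p}]/(16M)$.

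The total weight descending from a given filter is a martingale in $s$, and $mJ_s$ is the sum of the squares of these martingales. At stage $s$, filter $k$ and its partner $k'$ have different stage-0 ancestors. The choice made by $k$ thus adds $w_{p,s-1}^kw_{p,s-1}^{k'}/2$ to the sum of the variances. Hence
$$
\mathbb E[J_s-J_{s-1}]=|w_{p,s}|^2-\tfrac12|w_{p,s-1}|^2,\qquad J_0=|w_{p,0}|^2 .
$$
Summing gives $\mathbb E[J_{L_p}]=|w_{p,L_p}|^2+\frac12\sum_{s<L_p}|w_{p,s}|^2\ge1+L_p/2$. ∎

*Proof of Theorem 3.2.* Let $T=\lfloor\sqrt{m\wedge n}\rfloor$, and consider a window $p_0\le p<p_0+T$. Condition on $\mathcal G_{p_0}$ and rescale the weights so that $Z_{p_0+1}^N=1$. Let $I_p$ be the indicator that $Z_{j+1}^N\in[1/2,2]$ for all $p_0\le j\le p$. With sums over $p$ taken over the window, we claim that
$$
\mathcal V:=\mathbb E\sum_pI_p\nu_p\ge\frac{cT\log T}M. \tag{23}
$$
We may assume $\mathcal V\le T\log T$. The stopped martingale $1+\sum_pI_p\langle\chi_p\rangle$ has variance $\mathcal V/m$, so
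$$
\mathbb P(I_p=0)\le4\mathcal V/m\le4(\log T)/T. \tag{24}
$$

*Step 1: an inequality at each scale.* Fix $s<S$ and let $F=H_sD_{s+1}$. We have $0\le F(W_j)\le\langle W_j\rangle^4/\tau^2$. Moreover, $F(W_{p+2})\ge F(W_{p+1}+\chi_p)$. Indeed, the two sides are equal if $L_{p+1}\le s$, and otherwise the right-hand side is non-positive.

Condition on $\mathcal G_p$ with $I_p=1$, and write $W=W_{p+1}$ and $\chi=\chi_p$. Let
$$
\ell=2\big\langle(\langle W\rangle\mathbf 1/\tau-P_sW)\chi\big\rangle,\qquad \ell'=2\big\langle((P_s-P_{s+1})W)\chi\big\rangle
$$
be the terms of $H_s(W+\chi)$ and $D_{s+1}(W+\chi)$ that are linear in $\chi$. By symmetry,
$$
\mathbb E[F(W+\chi)]-F(W)=H_s(W)\,\mathbb ED_{s+1}(\chi)+D_{s+1}(W)\,\mathbb EH_s(\chi)+\mathbb E[\ell\ell']+\mathbb EF(\chi).
$$
The last term is at least $-\mathbb E|P_s\chi|^4$. If $L_p>s$, the first term is non-negative and the next two vanish.

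If $L_p\le s$, part 1 of Lemma 3.3 gives $\mathbb ED_{s+1}(\chi)=2^{-s-1}\nu_p$ and $\mathbb EH_s(\chi)\ge-2^{-s}\nu_p$. The coordinates of $(P_{t-1}-P_t)W$ have constant modulus on blocks of size $2^t$, so their squares are at most $m2^{-t}D_t(W)$. Part 2 and the Cauchy–Schwarz inequality then give
$$
\begin{aligned}
|\mathbb E[\ell\ell']|&\le4\nu_p\sqrt{2^{-s}D_{s+1}(W)}\Big(\frac2{\tau\sqrt m}+\sum_{t>s}\sqrt{2^{-t}D_t(W)}\Big)\\
&\le C\nu_p\Big(\frac1{\tau^2m}+2^{-s}\sum_{t>s}2^{(s-t)/2}D_t(W)\Big).
\end{aligned}
$$

Define
$$
x_s=\frac1T\,\mathbb E\sum_pI_p\nu_pH_s(W_{p+1})\mathbf 1\{L_p\le s\},\qquad y_s=\sum_{t>s}2^{(s-t)/2}(x_t-x_{t-1}).
$$
Then $0\le x_0\le\dots\le x_S\le4(\log T)/\tau$. For $t>s$,
$$
\frac1T\,\mathbb E\sum_pI_p\nu_pD_t(W_{p+1})\mathbf 1\{L_p\le s\}\le x_t-x_{t-1}.
$$
The sum $\sum_pI_p(F(W_{p+2})-F(W_{p+1}))$ telescopes and is at most $81/\tau^2$, because $\langle W_{p+2}\rangle\le3$ when $I_p=1$. Combining these estimates with part 3, we find
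$$
x_s\le C_0y_s+C\tau^{-2}\big(2^s/T+(s+1)^22^{-s}\big). \tag{25}
$$

*Step 2: the gap is usually small.* For $T^{1/4}\le2^s\le T^{3/4}$, the last term of (25) is at most $\omega=C\tau^{-2}T^{-1/5}$. Put $z_s=x_s+y_s$. Then $z_s\le x_S$ and $z_{s+1}=z_s+(\sqrt2-1)y_s$. In this range of $s$, (25) therefore implies
$$
z_{s+1}-\omega\ge\Big(1+\frac{\sqrt2-1}{C_0+1}\Big)(z_s-\omega).
$$
The range starts at $s_0=\lceil\frac14\log_2T\rceil$ and contains at least $\frac12\log_2T-1$ integers. Iteration gives $x_{s_0}\le C\tau^{-2}T^{-4\gamma}$ for an absolute constant $\gamma\in(0,1/20]$. By part 5, $\nu_p\ge1/(64M)$ when $I_p=1$. Thus
$$
\frac1T\sum_p\mathbb P\big(I_p=1,\ L_p\le s_0,\ H_{s_0}(W_{p+1})>T^{-2\gamma}\big)\le CM\tau^{-2}T^{-2\gamma}. \tag{26}
$$
By taking the exponent $C$ in the theorem large, we make $(M/\tau)^4T^{-\gamma}$ as small as required below.

*Step 3: a small gap triggers many stages.* Put $s_1=\lfloor\gamma\log_2T\rfloor\le s_0$. Condition on $\mathcal G_p$, and suppose that $I_p=1$ and $H_{s_0}(W)\le T^{-2\gamma}$. Then $H_{s_1}(W)\le T^{-2\gamma}$ as well. By part 4, and by part 3 with $s=S$, the event
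$$
|P_{s_1}\chi|^2\ge\frac{T^{-\gamma}}{32M},\qquad \frac{\langle\chi\rangle^2}\tau\le T^{-2\gamma}
$$
has probability at least $1/12-C/(\tau^4T)\ge1/24$. On this event, $H_{s_1}(W)+H_{s_1}(\chi)<0$. The event is invariant under a change of sign of $\chi$, and the remaining term of $H_{s_1}(W+\chi)$ is odd in $\chi$. Hence $\mathbb P(L_{p+1}>s_1\mid\mathcal G_p)\ge1/48$.

It follows that the probability in (26) is at least
$$
1-\mathbb P(I_p=0)-\mathbb P(L_p>s_1)-48\,\mathbb P(L_{p+1}>s_1).
$$
Average over the window, noting that shifting $p$ by one changes an average of probabilities by at most $1/T$. With (24) and (26), we obtain
$$
\frac1T\sum_p\mathbb P(I_p=1,\ L_p>s_1)\ge\frac1{50}.
$$
Part 5 now proves (23).

*Step 4: conclusion.* The process $Z_{p+1}^N$ is a $\mathcal G_p$-martingale with increments $\langle\chi_p\rangle$, and $\pi_{p+1}^N(b)=2\langle\chi_p\rangle/Z_{p+1}^N$. Whatever the state at the start of the window, (23) gives
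$$
\mathbb E\Big[\Big(\frac{Z_{p_0+T+1}^N}{Z_{p_0+1}^N}\Big)^2\,\Big|\,\mathcal G_{p_0}\Big]\ge1+\frac{cT\log T}N,\qquad
\mathbb E\Big[\sum_p\pi_{p+1}^N(b)^2\,\Big|\,\mathcal G_{p_0}\Big]\ge\frac{cT\log T}N .
$$
Apply these bounds to $\lfloor(n-1)/T\rfloor\ge n/(2T)$ consecutive windows, and use $T\log T\le N$. ∎

For fixed $M$ and $\tau<1$, Theorem 3.2 matches Theorem 2.4 in both $m$ and $n$.

Part 5 of Lemma 3.3 holds for random thresholds too. It gives $\mathbb E[\pi_n^N(b)^2]\ge1/(4N)$ and $\mathbb E[(Z_n^N)^2]\ge(1+1/(16N))^{n-1}$, so the dependence on $N$ in our bounds without the logarithm cannot be improved.

Theorem 3.1 also fails at $\tau=1$, for every $M$. A given particle receives a fresh $b$-coordinate with probability $1/2$, and at most one value of that sign balances the weights of the two halves of the system. Thus $\mathbb P(L_{p+1}=S\mid\mathcal G_p)\ge1/4$, and part 5 gives $\mathbb E[(Z_n^N)^2]\ge(1+cS/N)^{n-2}$.

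Three questions about fixed thresholds are not settled here: the range between $M\le m^c$ and $M\ge m^{1+\varepsilon}$, the thresholds $1/2,1/4,\dots$ for large filters, and whether large filters also remove the logarithm from the time-uniform filtering bound.
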